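# Exact exponents for the trade-off between size and power in combining Gaussian p-values with bounded correlations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heavy tailed combinations of p-values are popular because their Type I error is insensitive to unknown dependence. We ask how small the Type I error of any method can be if its power must tend to one. We use the setting of Kim and Park (2025), with $d$ one-sided Gaussian p-values, unknown correlations in $[0,\rho]$, and $d^\beta$ signals of strength $\sqrt{2\tau\log d}$, where $\rho,\beta\in(0,1)$ and $\tau>0$ are fixed. For monotone tests, we find the best exponent $\gamma$ of the worst-case Type I error $d^{-\gamma}$ for all parameter values. An order statistic test attains it without knowing $\beta$ or $\tau$. The Cauchy and harmonic mean tests attain it if and only if it is at most $\rho/(1-\rho)$. Beyond that point, the Cauchy, Lévy, harmonic mean and minimum p-value tests share one strictly smaller exponent, even with the best critical values. For arbitrary tests the exponent is at most $(\tau/\rho+\beta-1)_+$. We prove equality under an explicit condition, which holds whenever $\tau\ge(1-\beta)/\rho^2$.

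*Key words and phrases:* Cauchy combination; error exponent; Gaussian copula; minimax lower bound; order statistics; sparse signals.

## 1. Introduction

In meta-analysis and in gene-based association studies, a global decision must often be made at a very small level from p-values whose dependence is unknown. The harmonic mean p-value (Wilson, 2019), the Cauchy combination (Liu and Xie, 2020) and the Lévy combination (Wilson, 2021) were designed for this purpose.

Kim and Park (2025) studied these methods when the number $d$ of p-values diverges and the underlying Gaussian correlations are only known to lie in $[0,\rho]$. Their Corollaries 2 and 3 give conditions under which both error probabilities vanish. For $d^\beta$ signals of strength $\sqrt{2\tau\log d}$ with $\tau$ large enough, a transformation with tail index $\eta$ allows levels down to about $d^{-(\tau+\eta\beta-1)}$. These conditions are sufficient ones. They leave open how small the level can be, for these methods or for any other.

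Related work addresses different regimes. For fixed $d$, Gui, Jiang and Wang (2025) showed that heavy tailed combinations of pairwise asymptotically independent p-values become equivalent to the Bonferroni test as the level vanishes. At a fixed level and under vanishing exchangeable correlation, Ota (2026) showed that the Cauchy and minimum p-value tests have the same sparse detection boundary. Vovk and Wang (2020) and Chen et al. (2023) studied the cost of validity under arbitrary dependence. Lower bounds for all tests are available under independence (Ingster, 1997; Donoho and Jin, 2004), under known decaying correlations (Hall and Jin, 2010), and under known exchangeable or block correlations (Kotekal and Gao, 2021). Those bounds describe when detection is possible. To our knowledge, the smallest attainable Type I error under a bound on the pairwise correlations has not been determined.

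In this paper, we determine its polynomial order for all monotone tests and all parameter values. We also determine it for arbitrary tests in an explicit region. Throughout the range covered by the corollaries of Kim and Park, the heavy tailed tests are polynomially worse than the best monotone test, which is in turn polynomially worse than the best test.

Several ingredients are classical. The monotone test is a relative of the order statistic tests of Rüger (1978) and Simes (1986), calibrated through the supermodular form of Slepian's inequality (Müller, 2001). The non-monotone test needs a new bound on the probability that a Gaussian vector contains an isolated cluster of large values. Its proof combines a Gaussian translation with an inner product count of the kind used by Rankin (1955) and a branching argument in the style of Erdős and Rado (1960).

Section 2 sets up the problem. Section 3 treats monotone tests, Section 4 treats arbitrary tests, and Section 5 concludes. The proofs follow in the supplementary materials.

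## 2. Testing problem and test statistics

Let $X\sim N_d(\mu,\Sigma)$ and $p_i=\bar\Phi(X_i)$, where $\bar\Phi$ is the standard normal survival function. Fix $\rho,\beta\in(0,1)$ and $\tau>0$. The correlation matrix $\Sigma=(\rho_{ij})$ is an unknown member of
$$\mathcal F_{d,\rho}=\{\Sigma:\ 0\le\rho_{ij}\le\rho\ \text{ for all } i\ne j\}.$$
Write $[\cdot]$ for the integer part and put $s=[d^\beta]$. We test $H_0:\mu=0$ against
$$H_1:\ \mu_i=\sqrt{2\tau\log d}\;I(i\in\mathcal S)\quad\text{for an unknown set }\mathcal S\text{ with }|\mathcal S|=s.$$

A test is a measurable function $\varphi:\mathbb R^d\to[0,1]$. Its size and power are
$$\alpha(\varphi)=\sup_{\Sigma\in\mathcal F_{d,\rho}}E^\Sigma_{H_0}\varphi,\qquad \pi(\varphi)=\inf_{\Sigma\in\mathcal F_{d,\rho},\ |\mathcal S|=s}E^\Sigma_{\mathcal S}\varphi .$$
A test is *monotone* if decreasing a p-value never decreases $\varphi$.

**Definition 1.** The *exponent* of a family of tests is the supremum of all $\gamma\ge0$ for which the family contains tests $\varphi_d$ with $\pi(\varphi_d)\to1$ and $\alpha(\varphi_d)\le d^{-\gamma}$ for all large $d$.

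We write $\Gamma_{\rm all}$ for the exponent of all tests and $\Gamma_{\rm mon}$ for that of monotone tests. For a statistic $T$, we write $\Gamma(T)$ for the exponent of the tests $I(T>c_d)$ with arbitrary critical values $c_d$. Up to increasing transformations, the heavy tailed and minimum p-value statistics of Kim and Park (2025) are
$$T_{\rm Cauchy}=\sum_i\cot(\pi p_i),\qquad T_{\text{Lévy}}=\sum_i\Big\{\Phi^{-1}\Big(\frac{1+p_i}2\Big)\Big\}^{-2},$$
$$T_{{\rm gHMP}(\eta)}=\sum_ip_i^{-1/\eta},\qquad T_{\rm minP}=\max_ip_i^{-1}.$$

We add one further method. Let $X_{(1)}\ge\dots\ge X_{(d)}$ be the ordered statistics. Define the exchangeable vector
$$Z^\rho_j=\sqrt\rho\,W+\sqrt{1-\rho}\,\epsilon_j,\qquad j=1,\dots,d,\tag{2.1}$$
where $W,\epsilon_1,\dots,\epsilon_d$ are independent standard normal variables. Let $\mathcal K=\{1,2,4,\dots\}\cap[1,d]$, and set
$$B_k(z)=\frac{E\big(\#\{j:Z^\rho_j>z\}-[k/2]\big)_+}{k-[k/2]},\qquad p^{\rm OS}=|\mathcal K|\,\min_{k\in\mathcal K}B_k(X_{(k)}).\tag{2.2}$$
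Each $B_k$ is a one-dimensional integral of a binomial expectation. The test $I(p^{\rm OS}\le\alpha)$ is monotone and does not involve $\beta$ or $\tau$.

## 3. Type I error and power of monotone tests

We use the notation
$$\lambda=\sqrt{2\log d},\quad \sigma=\sqrt{1-\rho},\quad m=\sqrt\tau,\quad x_0=\sqrt{1-\beta},\quad x_1=m+\sigma\sqrt\beta .$$
In units of $\lambda$, the signals are centred at $m$, and the largest of them is near $x_1$ when the noise is exchangeable. Define
$$\kappa(\nu)=\frac{(x_1-\sigma\sqrt\nu)^2}{\rho}+\nu-1=x_1^2-1+\frac{(\sigma x_1-\sqrt\nu)^2}{\rho}.\tag{3.1}$$
This is the cost of the following null event. Divide the coordinates into exchangeable blocks of size $d^\nu$, and let the common factor of one block rise until the maximum of that block reaches $x_1\lambda$.

### 3.1 The optimal exponent

Minimizing over the block size gives
$$\gamma_M=\min_{\beta\le\nu\le1}\kappa(\nu)=\begin{cases}\tau/\rho+\beta-1,&\sigma x_1\le\sqrt\beta,\\ x_1^2-1,&\sqrt\beta\le\sigma x_1\le1,\\ (x_1-\sigma)^2/\rho,&\sigma x_1\ge1.\end{cases}\tag{3.2}$$

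**Theorem 1.** *For all $\rho,\beta\in(0,1)$ and $\tau>0$, we have $\Gamma_{\rm mon}=(\gamma_M)_+$. More precisely:*

1. *Let $\gamma>(\gamma_M)_+$. There are block diagonal matrices $\Sigma_d\in\mathcal F_{d,\rho}$ such that all monotone tests with $\liminf_d\min_{\mathcal S}E^{\Sigma_d}_{\mathcal S}\varphi_d>0$ satisfy $E^{\Sigma_d}_{H_0}\varphi_d\ge d^{-\gamma-o(1)}$.*
2. *For every $d$ and $\alpha\in(0,1)$, the test $I(p^{\rm OS}\le\alpha)$ has size at most $\alpha$. If $\alpha=d^{-\gamma}$ with $0<\gamma<\gamma_M$, its power tends to one.*

Part 1 uses the same matrix under both hypotheses. Hence knowing $\Sigma$ would not improve the worst-case exponent of monotone tests.

### 3.2 Comparison with heavy tailed combinations

**Theorem 2.**

1. *If $\sigma x_1\le1$, then $\Gamma(T_{\rm Cauchy})=\Gamma(T_{{\rm gHMP}(1)})=\Gamma_{\rm mon}$.*
2. *If $\sigma x_1>1$, let $T$ be any of $T_{\rm Cauchy}$, $T_{\text{Lévy}}$, $T_{\rm minP}$ and $T_{{\rm gHMP}(\eta)}$ with $0<\eta\le1$. Then*
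$$\Gamma(T)=\big(\sqrt\tau+\sqrt{(1-\rho)\beta}\big)^2-1=\Gamma_{\rm mon}-\frac{(\sigma x_1-1)^2}{\rho}.$$

**Remark 1.** By (3.2), $\sigma x_1\le1$ holds if and only if $\gamma_M\le\rho/(1-\rho)$. In terms of the exponent, the Cauchy and harmonic mean tests are thus optimal among monotone tests at levels down to $d^{-\rho/(1-\rho)}$, and are suboptimal below that level.

**Remark 2.** Corollary 3 of Kim and Park (2025) assumes
$$\tau+\eta\beta>\frac{(\eta+1)\rho^2+2\eta+1+2\rho\sqrt{(\eta+1)(2\eta+1)}}{1-\rho^2}.\tag{3.3}$$
Their Corollary 2 assumes the same inequality, with $\eta=1$ for the Cauchy test and $\eta=1/2$ for the Lévy test. The right side is at least $(1+\rho)/(1-\rho)+2\eta$. So (3.3) forces $\tau>1/(1-\rho)$, and part 2 of Theorem 2 applies. Their exponents $\tau+\beta-1$ and $\tau+\beta/2-1$ can therefore be raised to $x_1^2-1$ and no further. In this range, the Cauchy and Lévy tests do not differ in their worst-case exponents.

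## 4. Type I error and power of arbitrary tests

A null block with many more than $s$ members produces too many moderately large values. A monotone test cannot count this against $H_1$, but a general test can. This suggests that only blocks of size $s$ matter, and we put
$$\gamma_A=\kappa(\beta)=\tau/\rho+\beta-1 .$$
For small $\delta>0$, consider the test that rejects when
$$X_{(1)}>(x_1-\delta)\lambda,\qquad X_{(\lceil s/2\rceil)}>(m-\delta)\lambda,\qquad X_{(2s+1)}\le x_0\lambda .\tag{4.1}$$
Unlike (2.2), this test uses $\beta$ and $\tau$.

**Theorem 3.**

1. *For all parameter values, $\Gamma_{\rm all}\le(\gamma_A)_+$.*
2. *Equality holds if*
$$\rho\big(\sqrt\tau+\sqrt{(1-\rho)\beta}\big)\ \ge\ \min\big(\sqrt\tau,\sqrt{1-\beta}\big).\tag{4.2}$$
3. *If $\tau>1-\beta$, then, whether or not (4.2) holds,*
$$\Gamma_{\rm all}\ge\gamma_A-\frac{(\sigma x_0-\rho\sqrt\beta)_+^2}{\rho}.$$

**Remark 3.** Condition (4.2) holds when $\tau\ge(1-\beta)/\rho^2$. It holds for every $\tau$ when $\beta\ge(1-\rho)/(1-\rho+\rho^2)$. Indeed, the latter inequality says that $\sigma x_0\le\rho\sqrt\beta$, and then $\rho x_1\ge\rho m+(1-\rho)x_0$.

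Some restriction is needed. If $\beta<1/4$ and $\rho(1-\beta)<\tau<(1-\sqrt\beta)^2$, then $\gamma_A>0$, but detection is impossible even under independence (Ingster, 1997; Hall and Jin, 2010).

The difficulty in part 2 is that a matrix in $\mathcal F_{d,\rho}$ need not have a block or factor structure. It may be singular, and its strongly correlated groups may overlap. The following lemma deals with this. Write $N(z)=\#\{j:X_j>z\lambda\}$.

**Lemma 1.** *Fix $m_1>x_0$, $\xi\in\mathbb R$, $c>0$, $0\le b\le b'\le\rho$ and $t\ge0$ such that*
$$t(\rho-b^2)<m_1-x_0 .$$
*For an index $i$, let $A$ be the event that $X_i>\xi\lambda$, that $N(x_0)\le2s$, and that at least $cs$ indices $j\ne i$ satisfy both $b\le\rho_{ij}\le b'$ and $X_j>m_1\lambda$. Then, uniformly in $i$ and $\Sigma\in\mathcal F_{d,\rho}$,*
$$P^\Sigma_{H_0}(A)\le d^{-\{2tm_1-\rho t^2+(\xi-tb')_+^2\}+o(1)}.$$

The three theorems give a strict ordering.

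**Corollary 1.** *If $\tau\ge1/(1-\rho)$, and in particular under (3.3), then*
$$\tau+\beta-1\ <\ \Gamma(T_{\rm Cauchy})=\Gamma(T_{\text{Lévy}})=\Gamma(T_{\rm minP})\ <\ \Gamma_{\rm mon}\ <\ \Gamma_{\rm all}.$$

For example, $(\rho,\beta,\tau)=(1/2,1/4,9)$ satisfies (4.2), and it satisfies (3.3) with $\eta=1$. The exponents are as follows.

| Guarantee of Kim and Park for $T_{\rm Cauchy}$ | $\Gamma(T_{\rm Cauchy})$ | $\Gamma_{\rm mon}$ | $\Gamma_{\rm all}$ |
|:-:|:-:|:-:|:-:|
| 8.25 | 10.25 | 14.01 | 17.25 |

As $\tau\to\infty$, both $\Gamma_{\rm mon}/\Gamma(T_{\rm Cauchy})$ and $\Gamma_{\rm all}/\Gamma(T_{\rm Cauchy})$ tend to $1/\rho$.

## 5. Concluding Remarks

For one-sided Gaussian p-values with correlations in $[0,\rho]$, we have found the polynomial order of the smallest level at which a monotone test keeps full power. Heavy tailed combinations fall short at very small levels because one extreme p-value is enough to make them reject. A bound on the correlations makes many simultaneous extremes much rarer than a single one, and (2.2) exploits this.

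Our results determine exponents only, and do not describe factors of order $d^{o(1)}$. We have not determined $\Gamma_{\rm all}$ in general when (4.2) fails. There it lies between $(\gamma_M)_+$ and $(\gamma_A)_+$, and part 3 of Theorem 3 gives a further lower bound when $\tau>1-\beta$.

## Supplementary Materials

We use three standard facts about the normal tail:

- $\bar\Phi(z\lambda)\le d^{-z_+^2}$ for all $z$;
- $\bar\Phi(z\lambda)=o(d^{-z^2})$ for fixed $z>0$;
- $\bar\Phi(z_d\lambda)=d^{-z_+^2+o(1)}$ when $z_d\to z$.

"With high probability" means with probability tending to one, uniformly over the matrices and signal sets under consideration.

### S1. Two auxiliary lemmas

A function $f$ is supermodular if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, with maxima and minima taken coordinatewise. We use the following theorem (Müller, 2001). If $Z$ and $Z'$ are Gaussian vectors with the same univariate marginals and ${\rm Cov}(Z_i,Z_j)\le{\rm Cov}(Z_i',Z_j')$ for all $i,j$, then $Ef(Z)\le Ef(Z')$ for every bounded measurable supermodular $f$.

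**Lemma S1.** *Let $Z\sim N_d(0,\Sigma)$ with $\Sigma\in\mathcal F_{d,\rho}$. For every index set $I$, real $z$ and convex $\psi:\mathbb R\to\mathbb R$,*
$$E\psi(\#\{j\in I:Z_j>z\})\le E\psi(\#\{j\in I:Z_j^\rho>z\}).$$

*Proof.* The count $n(\cdot)$ satisfies $n(x\vee y)+n(x\wedge y)=n(x)+n(y)$ and $n(x\vee y)\ge\max\{n(x),n(y)\}$. Hence $\psi\circ n$ is supermodular. ∎

For $m\le\xi\le x_1$, put $\nu_\xi=\beta-(\xi-m)^2/\sigma^2$. This is positive for $\xi<x_1$.

**Lemma S2.** *Let $m\le\xi<x_1$ and $0<\nu<\nu_\xi$. Under $H_1$, $N(\xi)\ge d^\nu$ with high probability.*

*Proof.* Let $n=\#\{j\in\mathcal S:X_j>\xi\lambda\}$, and let $n^\rho$ be the same count when the noise is $Z^\rho$. Lemma S1 with $\psi(y)=(2-yd^{-\nu})_+$ gives
$$P(n<d^\nu)\le2P(n^\rho<2d^\nu).$$
Given $W$ with $|W|\le\sqrt\lambda$, the variable $n^\rho$ is binomial with mean $d^{\nu_\xi+o(1)}$. Chebyshev's inequality completes the proof. ∎

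We record two elementary facts. The first is
$$m-\rho x_1=\sigma(\sigma x_1-\sqrt\beta).\tag{S.1}$$
For the second, the concave function $\xi^2+\nu_\xi-1$ has its vertex at $\xi=m/\rho$, where its value is $\tau/\rho+\beta-1$. Its value at $x_1$ is $x_1^2-1$. By (S.1) and (3.2),
$$\sup_{m\le\xi<x_1}(\xi^2+\nu_\xi-1)=\gamma_M\qquad\text{if }\sigma x_1\le1.\tag{S.2}$$

### S2. Proof of Theorem 1

**Part 1.** At the minimizer in (3.2), either $\nu=\beta$ or $\sqrt\nu\le\sigma x_1$. In both cases $\sigma\sqrt\nu<x_1$. By continuity we can fix $\nu\in(\beta,1]$ with $\kappa(\nu)<\gamma$ and $\sigma\sqrt\nu<x_1$. Define $\theta>0$ by $\theta^2/\rho+\nu-1=\gamma$. By (3.1) we can choose $\theta'$ with
$$0<x_1-\sigma\sqrt\nu<\theta'<\theta .$$

Let $n=[d^\nu]$. Take $M=[d/n]$ independent blocks of size $n$, each of the form (2.1), with factors $W_1,\dots,W_M$. The remaining coordinates are independent. This defines $\Sigma_d$. Put $\pi_d=\min_{\mathcal S}E^{\Sigma_d}_{\mathcal S}\varphi_d$ and $A_r=\{\sqrt\rho\,W_r>\theta\lambda\}$. We show that, uniformly in $r$,
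$$E_{H_0}(\varphi_d\mid A_r)\ge\pi_d-o(1).\tag{S.3}$$

Mark each index of block $r$ independently with probability $\varepsilon=2s/n$. Obtain $X'$ by adding $m\lambda$ to the marked coordinates of an independent $N_d(0,\Sigma_d)$ vector. With high probability at least $s$ indices are marked, so monotonicity gives $E\varphi_d(X')\ge\pi_d-o(1)$. In block $r$ we can write $X_j'=\sqrt\rho\,W_r'+\sigma V_j$, where $W_r'$ is standard normal and the $V_j$ are independent with law
$$Q=(1-\varepsilon)N(0,1)+\varepsilon N(m\lambda/\sigma,1).$$

Put $z_*=x_1\lambda/\sigma$ and $\Delta=\theta'\lambda/\sigma$. Since $(x_1-\theta')_+/\sigma<\sqrt\nu<x_1/\sigma$, for large $d$ we have
$$Q(z_*,\infty)\le\bar\Phi(x_1\lambda/\sigma)+\varepsilon\bar\Phi(\sqrt\beta\lambda)=o(1/n),\qquad\bar\Phi(z_*-\Delta)\ge1/n.\tag{S.4}$$

Consider $D(z)=\bar\Phi(z-\Delta)-Q(z,\infty)$. The density ratio of $Q$ to $N(\Delta,1)$ is convex, so it is below one on an interval. Therefore $D$ increases, then decreases, then increases, with some pieces possibly empty. Since $D(\pm\infty)=0$, it is nonpositive on the last piece. By (S.4), $D(z_*)>0$, and hence $D\ge0$ on $(-\infty,z_*]$. Thus $\min(V_j,z_*)$ is stochastically smaller than $N(\Delta,1)$.

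Now draw $X$ from the null law conditioned on $A_r$, so that $X_j=\sqrt\rho\,W_r+\sigma\epsilon_j$ in block $r$. Couple it with $X'$ so that the two agree outside block $r$ and $\min(V_j,z_*)\le\Delta+\epsilon_j$ inside it. By (S.4), with high probability all $V_j\le z_*$ and $\sqrt\rho\,W_r'\le(\theta-\theta')\lambda$. On this event,
$$X_j'\le\theta\lambda+\sigma\epsilon_j\le X_j\qquad\text{for all }j\text{ in block }r.$$
Monotonicity proves (S.3).

The events $A_r$ are independent, and $MP(A_1)=d^{-\gamma+o(1)}\to0$. Consequently
$$E_{H_0}\varphi_d\ge\sum_rE_{H_0}(\varphi_d;A_r)-\sum_{r\ne r'}P(A_r\cap A_{r'})\ge MP(A_1)\{\pi_d-o(1)\},$$
which proves part 1.

**Part 2.** By Markov's inequality and Lemma S1,
$$P^\Sigma_{H_0}(X_{(k)}\ge z)=P^\Sigma_{H_0}(\#\{j:X_j>z\}\ge k)\le B_k(z).$$
The function $B_k$ is continuous and nonincreasing, so $P^\Sigma_{H_0}\{B_k(X_{(k)})\le a\}\le a$ for $a\in(0,1)$. A union bound over $\mathcal K$ gives the size.

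For the power, take $\xi$ and $\nu$ as in Lemma S2, and let $k$ be the largest element of $\mathcal K$ not exceeding $d^\nu$. With high probability $X_{(k)}>\xi\lambda$, and then $p^{\rm OS}\le|\mathcal K|B_k(\xi\lambda)$. Since $|\mathcal K|=d^{o(1)}$, it remains to bound $B_k(\xi\lambda)$.

Suppose that $\sigma x_1\le1$. We have
$$B_k(\xi\lambda)\le2d\,\bar\Phi(\xi\lambda)/k\le4d^{1-\xi^2-\nu}.$$
By (S.2), we can choose $\xi$ and $\nu$ with $\xi^2+\nu-1>\gamma$.

Suppose that $\sigma x_1>1$. Choose $\xi$ close to $x_1$ and $\delta>0$ small, so that $\sigma\xi\ge1+\delta$ and
$$w=\{\xi-\sigma(1+\delta)\}/\sqrt\rho>\sqrt\gamma .$$
Let $n^\rho=\#\{j:Z_j^\rho>\xi\lambda\}$ and $l=[k/2]$, so that $B_k(\xi\lambda)\le E(n^\rho-l)_+$. We split this expectation according to the size of $W$.

On $\{W\le w\lambda\}$, each coordinate exceeds $\xi\lambda$ with conditional probability at most $d^{-1-2\delta}$. Hence
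$$E\{(n^\rho-l)_+\mid W\}\le E\Big\{\binom{n^\rho}{l+1}\,\Big|\,W\Big\}\le d^{-2\delta(l+1)}.$$
This is smaller than every fixed power of $d$, because $l\to\infty$.

The event $\{W>w\lambda\}$ contributes at most $d\,P(Z_1^\rho>\xi\lambda,\ W>w\lambda)$. In the identity
$$wW+(1+\delta)\epsilon_1=\frac{1+\delta}\sigma Z_1^\rho+\frac{\xi-(1+\delta)/\sigma}{\sqrt\rho}\,W,$$
both coefficients on the right are nonnegative. So $Z_1^\rho>\xi\lambda$ and $W>w\lambda$ force the left side to exceed $\{w^2+(1+\delta)^2\}\lambda$. This has probability at most $d^{-w^2-(1+\delta)^2}$. Therefore $B_k(\xi\lambda)\le2d^{-w^2}$ for large $d$. ∎

### S3. Proof of Theorem 2

Suppose that $P(q_i\le a)\le a$ for all $a>0$ and all $i$. Markov's inequality applied to $\sum_i\min(1/q_i,y)$ gives
$$P\Big(\sum_{i=1}^d1/q_i\ge y\Big)\le d(1+\log y)/y,\qquad y\ge1.\tag{S.5}$$
Let $H=\sum_i1/p_i$ and $H'=\sum_i1/(1-p_i)$. Then (S.5) applies to $H$ under $H_0$, and to $H'$ under both hypotheses.

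Set $\eta=1$ for $T_{\rm Cauchy}$ and $T_{\rm minP}$, and $\eta=1/2$ for $T_{\text{Lévy}}$. The summand $h$ of each additive statistic satisfies
$$cp^{-1/\eta}-C/(1-p)\le h(p)\le Cp^{-1/\eta}$$
for some constants $c,C>0$. Since $\eta\le1$, every statistic $T$ in the theorem satisfies
$$c\,(\min_ip_i)^{-1/\eta}-CH'\le T\le CH^{1/\eta}.\tag{S.6}$$
The Cauchy and harmonic mean statistics also satisfy $T\ge cH-CH'$.

*Lower bounds on the exponents.* Take $c_d=Cd^{(1+\gamma)/\eta}$ with $\gamma>0$. By (S.5) and (S.6), the size is at most $d^{-\gamma+o(1)}$. Under $H_1$, with $\xi$ and $\nu$ as in Lemma S2, we have with high probability
$$H'\le d^{1+\gamma},\qquad\min_ip_i\le d^{-\xi^2},\qquad H\ge d^{\xi^2+\nu}.$$
The power therefore tends to one if $\gamma<x_1^2-1$. In the setting of part 1, (S.2) shows that it tends to one if $\gamma<\gamma_M$. The two tests in part 1 are monotone, so Theorem 1 completes the proof of that part.

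*Upper bound in part 2.* Here $x_1>1$, and $\sigma x_1>\sqrt\beta$ gives $\sigma m/\rho>\sqrt\beta$. Fix $\delta>0$ and consider $H_1$ with noise $Z^\rho$. By (S.5), the null coordinates contribute at most $d^{x_1^2}$ to $H$ with high probability. Also with high probability, $|W|\le\sqrt\lambda$ and $\max_{i\in\mathcal S}\epsilon_i\le\sqrt\beta\lambda$.

The concave quadratic $(m+\sigma y)^2-y^2$ has its vertex at $\sigma m/\rho$. Its maximum over $y\le\sqrt\beta$ is therefore $x_1^2-\beta$. Since $1/\bar\Phi(z)=O\{(1+|z|)e^{z^2/2}\}$, on $\{|W|\le\sqrt\lambda\}$ we obtain
$$\sum_{i\in\mathcal S}E\big(p_i^{-1};\ \epsilon_i\le\sqrt\beta\lambda\mid W\big)\le d^{\beta+(x_1^2-\beta)+o(1)}.$$
Hence $H\le d^{x_1^2+\delta}$ with high probability. By (S.6), power tending to one requires $c_d\le Cd^{(x_1^2+\delta)/\eta}$ for large $d$.

Now consider $H_0$ with independent coordinates, and the disjoint events
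$$\Big\{p_i\le d^{-x_1^2-2\delta}<\min_{j\ne i}p_j,\quad\sum_{j\ne i}\frac1{1-p_j}\le d^{x_1^2}\Big\},\qquad i=1,\dots,d.$$
Each has probability $\{1-o(1)\}d^{-x_1^2-2\delta}$. For large $d$, (S.6) gives $T>c_d$ on each of them. Thus $\Gamma(T)\le x_1^2-1+2\delta$, and we let $\delta\to0$. The last equality in the theorem is (3.1) at $\nu=1$. ∎

### S4. Proof of Lemma 1

Write $X_j/\lambda=\langle u_j,G\rangle$. Here $u_1,\dots,u_d\in\mathbb R^d$ are unit vectors with $\langle u_j,u_l\rangle=\rho_{jl}$, and $G$ has density proportional to $d^{-|g|^2}$. We identify events with subsets of $\mathbb R^d$. Fix an integer $k$ so large that
$$t(\rho-b^2+2/k)<m_1-x_0.\tag{S.7}$$

Let $J$ range over the $k$-element subsets of $\{j\ne i:b\le\rho_{ij}\le b'\}$. Put
$$A_J=A\cap\{g:\langle u_j,g\rangle>m_1\text{ for all }j\in J\},\qquad v_J=\frac1k\sum_{j\in J}u_j .$$
By the definition of $A$,
$$\binom{\lceil cs\rceil}{k}P(A)\le\sum_JP(A_J).\tag{S.8}$$

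*Step 1: translation.* We have $|v_J|^2\le\rho+1/k$. For $g\in A_J$ it follows that
$$|g|^2-|g-tv_J|^2\ge2tm_1-t^2(\rho+1/k).$$
Therefore
$$P(A_J)\le d^{-2tm_1+t^2(\rho+1/k)}\,P(A_J-tv_J).\tag{S.9}$$
All the sets $A_J-tv_J$ lie in the half-space $\{g:\langle u_i,g\rangle>\xi-tb'\}$, whose probability is at most $d^{-(\xi-tb')_+^2}$.

*Step 2: no point lies in more than $(2ks)^k$ of the translated sets.* Fix $g$, and let $\mathcal J=\{J:g+tv_J\in A_J\}$. For $J\in\mathcal J$, define
$$U_J=\{j:\langle u_j,g+tv_J\rangle>x_0\}.$$
Then $J\subset U_J$ and $|U_J|\le2s$.

We claim that for every index set $F$ with $|F|<k$, there is a set $U(F)$ of at most $2ks$ indices that meets $J\setminus F$ for every $J\in\mathcal J$ containing $F$.

To prove the claim, choose members $J_1,J_2,\dots$ of $\mathcal J$ containing $F$, for as long as possible, subject to
$$(J_l\setminus F)\cap(U_{J_1}\cup\dots\cup U_{J_{l-1}})=\emptyset .$$
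Suppose that $k+1$ members can be chosen. Let $k'=k-|F|$, and let $e_l$ be the average of $u_j$ over $j\in J_l\setminus F$. For $l'<l$, we have $\langle e_l,g+tv_{J_l}\rangle>m_1$ and $\langle e_l,g+tv_{J_{l'}}\rangle\le x_0$. Also $v_{J_l}-v_{J_{l'}}=(k'/k)(e_l-e_{l'})$. Subtracting gives
$$m_1-x_0\le\frac{tk'}k\langle e_l,e_l-e_{l'}\rangle\le\frac{tk'}k\Big(\rho+\frac1{k'}-\langle e_l,e_{l'}\rangle\Big).\tag{S.10}$$

Since $\langle e_l,u_i\rangle\ge b\ge0$, we have $|\sum_le_l|\ge(k+1)b$. As $|e_l|\le1$, the average of $\langle e_l,e_{l'}\rangle$ over pairs $l'<l$ is at least
$$\frac{(k+1)^2b^2-(k+1)}{(k+1)k}\ge b^2-\frac1k .$$
Averaging (S.10) over these pairs, and using $k'\le k$ and $b^2\le\rho$, gives $m_1-x_0\le t(\rho-b^2+2/k)$. This contradicts (S.7). The selection therefore stops after at most $k$ members. By maximality, the union of their sets $U_{J_l}$ serves as $U(F)$.

By the claim, every $J\in\mathcal J$ can be built from $F=\emptyset$ in $k$ steps, each of which adds to the current set $F$ an element of $U(F)$. Hence $|\mathcal J|\le(2ks)^k$.

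*Step 3: conclusion.* Steps 1 and 2 give
$$\sum_JP(A_J-tv_J)\le(2ks)^k\,d^{-(\xi-tb')_+^2}.$$
For fixed $k$, the ratio $(2ks)^k/\binom{\lceil cs\rceil}k$ stays bounded as $d\to\infty$. By (S.8) and (S.9),
$$P(A)\le C_{k,c}\;d^{-\{2tm_1-\rho t^2+(\xi-tb')_+^2\}+t^2/k}$$
for large $d$, where the constant does not depend on $i$ or $\Sigma$. Since $k$ can be arbitrarily large, the lemma follows. ∎

### S5. Proofs of Theorem 3 and Corollary 1

**Part 1.** Use the block matrix of Section S2 with $n=s$ and $M=[d/s]$. Taking $\mathcal S$ to be block $r$ is the same as shifting $W_r$ by $\Delta=m\lambda/\sqrt\rho$. Let $P_r$ be the resulting law of the factors and the individual noises, and let $\bar P=M^{-1}\sum_rP_r$. The likelihood ratio of $\bar P$ to the null law is
$$\Lambda=\sum_{r=1}^MM^{-1}\exp(\Delta W_r-\Delta^2/2).$$
Under $P_r$, the $r$th term is $d^{\gamma_A+o_P(1)}$, and the other terms have total expectation at most one. So $\bar P(\Lambda\le d^\gamma)\to1$ for every $\gamma>(\gamma_A)_+$. Every test then satisfies
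$$\alpha(\varphi)\ge\bar E(\varphi/\Lambda)\ge d^{-\gamma}\{\pi(\varphi)-o(1)\}.$$

**A bound used for parts 2 and 3.** Assume that $m>x_0$, and define
$$f(b,t)=2tm-\rho t^2+(x_1-tb)_+^2,\qquad R=\inf_{0\le b\le\rho}\ \max_{0\le t\le(m-x_0)/(\rho-b^2)}f(b,t).$$
We show that
$$\Gamma_{\rm all}\ge R-1.\tag{S.11}$$

Take the test (4.1) with $0<\delta<\min\{\sigma\sqrt\beta,(m-x_0)/2\}$. Under $H_1$, its first condition holds with high probability by Lemma S2. The expected number of signals below $(m-\delta)\lambda$ is $s\bar\Phi(\delta\lambda)=o(s)$. The expected number of null coordinates above $x_0\lambda$ is at most $d\,\bar\Phi(x_0\lambda)=o(s)$. Markov's inequality gives the other two conditions, so the power tends to one.

For the size, cover $[0,\rho]$ by $K=\lceil1/\delta\rceil$ subintervals $[b,b']$ of length at most $\delta$. If the test rejects, then for some $i$ and some subinterval the event of Lemma 1 occurs with
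$$m_1=m-\delta,\qquad\xi=x_1-\delta,\qquad c=1/(3K).$$
Let $t_b$ attain the inner maximum in $R$, and take $t=\{1-2\delta/(m-x_0)\}t_b$. Then
$$t(\rho-b^2)\le m-x_0-2\delta<m_1-x_0,$$
so the lemma applies. All $t_b$ are at most $m/(\rho\sigma^2)$, so the exponent in the lemma is at least $R-O(\delta)$. Summing over the $d$ indices and $K$ subintervals bounds the size by $d^{1-R+O(\delta)+o(1)}$. Letting $\delta\to0$ proves (S.11).

**Part 2.** If $\rho x_1\ge m$, then (S.1) and (3.2) give $\gamma_M=\gamma_A$, and Theorem 1 applies.

Otherwise, (4.2) gives $x_0\le\rho x_1<m$. Put $a=m-\rho x_1$. Then $0<a\le m-x_0$, and $a\le\sigma^2x_1$ because $m\le x_1$. For $0\le b\le\rho$, the choice $t=a/(\rho-b^2)$ is admissible. It satisfies $t\le a/(\rho\sigma^2)\le x_1/\rho$, so $x_1-tb\ge0$. Hence
$$f(b,t)=x_1^2+2t(m-bx_1)-t^2(\rho-b^2)=x_1^2+a\,\frac{a+(\rho-b)\,2x_1}{\rho\sigma^2+(\rho-b)(\rho+b)}.$$
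Since $2x_1/(\rho+b)\ge x_1/\rho\ge a/(\rho\sigma^2)$, the last fraction is at least $a/(\rho\sigma^2)$. By (S.1) and (3.1),
$$R-1\ge x_1^2-1+\frac{(\sigma x_1-\sqrt\beta)^2}{\rho}=\gamma_A .$$
Now (S.11) and part 1 give equality.

**Part 3.** If $\sigma x_0\le\rho\sqrt\beta$, then part 2 applies by Remark 3. Otherwise take $t=(m-x_0)/\rho$, which is admissible for every $b$. Then $x_1-tb\ge x_0+\sigma\sqrt\beta$. Using $x_0^2=1-\beta$, we get
$$R-1\ge\frac{m^2-x_0^2}{\rho}+(x_0+\sigma\sqrt\beta)^2-1=\gamma_A-\frac{(\sigma x_0-\rho\sqrt\beta)^2}{\rho}.\qquad∎$$

**Proof of Corollary 1.** We have $\sigma m\ge1$, so $\sigma x_1\ge1+\sigma^2\sqrt\beta$ and $x_1^2\ge\tau+2\sqrt\beta>\tau+\beta$. Theorem 2 then gives every relation except the last. By (3.1),
$$\rho(\gamma_A-\gamma_M)=(1-\sqrt\beta)(2\sigma x_1-1-\sqrt\beta)\ge\sigma^2(1-\beta)+\rho(1-\sqrt\beta)^2 .$$
Part 3 of Theorem 3 gives $\rho(\gamma_A-\Gamma_{\rm all})\le\sigma^2(1-\beta)$. Hence $\Gamma_{\rm all}>\gamma_M=\Gamma_{\rm mon}$. ∎
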